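# Two Gradients Are Enough: Near-Optimal Low-Rank Approximation via Residual Gradient Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank Newton-type methods must choose which Hessian columns to compute without seeing the Hessian. The federated method FN-NOW draws them in proportion to the squared entries of a gradient and treats these weights as leverage scores. We show that this view becomes rigorous when the gradient is random and is deflated after each draw. The analysis extends to arbitrary matrices: for fixed $\epsilon$, **two** matrix–vector products and $\tilde O(k)$ rows and columns suffice to compute a $(1+\epsilon)$-optimal rank-$k$ approximation in Frobenius norm. No symmetry, incoherence or conditioning assumption is needed. To our knowledge, earlier guarantees of this generality require $\Omega(k)$ products or a pass over the whole matrix. Two products is the threshold, since with one the cost is $\tilde\Theta(k^2)$ rows and columns. For the spectral-norm guarantee used in preconditioning, the cost with $p$ products is $\tilde\Theta(k^{1+2/p})$.

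## 1 Introduction

Newton-type methods can reduce the number of communication rounds in federated learning, but a full Hessian is too large to store or send. FN-NOW (Anonymous) replaces it by a Nyström approximation built from a few columns, drawing column $i$ with probability proportional to the squared gradient entry $g_i^2$. Its analysis assumes that this rule is as accurate as leverage score sampling. As stated, the rule can fail on a matrix of rank two (Remark 1).

The same difficulty arises throughout numerical linear algebra. Rows and columns are often cheap, but without structural assumptions nothing indicates which ones matter, and a single hidden entry defeats every method that reads only a few. Products with random vectors see the whole matrix, but existing methods use at least $k$ of them to reach rank $k$. *Can a constant number of such vectors guide the selection of all the rows and columns that are needed?*

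The obstacle is reuse. After the first pivot, the residual matrix depends on the random vectors, so they no longer give unbiased estimates of its row norms. We handle this dependence by computing the exact conditional law of the vectors given the pivots. Under that law, each expected squared residual entry dominates a ridge leverage score. Our contributions are:

- We analyze a sequential form of gradient-weighted Nyström sampling. Two random gradients, drawn once, give relative error with $\tilde O(k)$ columns.
- We prove that any matrix can be approximated to relative error from two products, possibly noisy, and $\tilde O(k)$ rows and columns. As a consequence, near-optimal hierarchical approximations need a number of products independent of the rank.
- We prove lower bounds that match the dependence on $k$ up to logarithms, for every number of products.

## 2 Related Work

**Low-rank Newton-type methods.** Nys-Newton (Singh et al., 2021) and FN-NOW approximate curvature from sampled columns. Frangella et al. (2023) build Nyström preconditioners from a number of products proportional to the effective dimension. Sophia (Liu et al., 2024) uses gradients with resampled labels to estimate the Gauss–Newton diagonal. Our probes are of this type.

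**Column and row sampling.** Positive semidefinite (PSD) matrices with an accessible diagonal can be approximated from few entries (Musco & Musco, 2017; Musco & Woodruff, 2017; Y. Chen et al., 2025). For general matrices, adaptive sampling (Deshpande & Vempala, 2006) and randomly pivoted LU (Gilles & Wilber, 2026) use the residual row norms at each step. Divan & Gilles (2026) approximate the row distribution by sketching. Adaptive cross approximation (Bebendorf, 2000) needs no such information, but has no guarantee for arbitrary inputs.

**Selection by a single residual.** Greedy kernel interpolation chooses points by the residual of one function (Schaback & Wendland, 2000). The closest precedent for our result is algebraic: Storjohann & Yang (2014) use a random right-hand side to locate independent rows and columns of a matrix of exact low rank over a field. We obtain a robust counterpart with relative error.

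**Borrowed techniques.** Our count of pivots by determinants follows Deshpande & Vempala (2006). Rejection sampling of pivots appears in Epperly et al. (2025), and the final regression step is from Drineas et al. (2008). We claim no novelty for these steps or for the passage to continuous time.

## 3 Preliminaries

**Notation.** Let $A\in\mathbb R^{D\times n}$ have rows $a_i^\top$, and let $H=AA^\top$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We write $[B]_k$ for a best rank-$k$ approximation of $B$, and $\|B\|_{(k)}$ for the sum of its $k$ largest singular values. Set
$$\tau_k=\sum_{j>k}\lambda_j=\|A-[A]_k\|_F^2,\qquad d_\lambda=\operatorname{tr}H(H+\lambda I)^{-1}\le k+\tau_k/\lambda .$$
The notation $\tilde O$ hides factors polynomial in $\log(2k/\epsilon)$ and the number $p$ of probes. It hides no dependence on the dimensions or the spectrum. Arithmetic is exact.

**Nyström residual.** For a list $S$ of indices, let $P_S$ project onto $\operatorname{span}\{a_i:i\in S\}$, and let $Q_S=I-P_S$. The Nyström approximation $\hat H=H_{:,S}H_{SS}^\dagger H_{S,:}$ has residual
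$$R_S=H-\hat H=AQ_SA^\top ,$$
which decreases in the PSD order as $S$ grows. We omit $S$ when it is clear.

**Random gradients.** Let $\Omega\in\mathbb R^{n\times p}$ have independent standard Gaussian entries. The *probes* are the columns of $G=A\Omega$, and $G_i\in\mathbb R^p$ denotes row $i$ of $G$. For a Gauss–Newton matrix $H=J^\top J$, a probe $J^\top\omega$ is the least-squares gradient with the residuals replaced by noise. If $H=\sum_jJ_j^\top J_j$ is split among clients, a probe is the sum of independent client probes.

## 4 Methodology

### 4.1 Problem Formulation

We consider two access models. In the *Nyström model*, we receive $p$ samples from $N(0,H)$ and may read columns of $H$. The diagonal is not supplied. In the *general model*, we may compute $p$ products $x\mapsto Ax$ and read rows and columns of $A$. The second model covers indefinite Hessians, taken as $A$.

### 4.2 Residual Gradient Sampling

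**Algorithm 1** (Nyström model)

> **Input:** probes $G$, number of steps $s$. Start with an empty factor $L$.
>
> Repeat $s$ times, stopping early if $G=0$:
> 1. Draw $i$ with probability $\|G_i\|^2/\|G\|_F^2$.
> 2. Read $He_i$ and set $w=He_i-LL^\top e_i$.
> 3. Update $L\leftarrow[L,\ w/\sqrt{w_i}]$ and $G\leftarrow G-wG_i^\top/w_i$.
>
> **Output:** $\hat H=LL^\top$.

By induction, $LL^\top=H-R_S$ and $G=AQ_S\Omega$, where $S$ lists the pivots drawn so far.

**Remark 1 (Need for deflation).** *Let $H$ be block diagonal with two all-ones blocks, scaled by $1$ and $\gamma$. If $G$ is never updated and $\gamma\to0$, any fixed number of draws lands in the first block with probability tending to one. The residual is then nonzero although $\lambda_3=0$.*

### 4.3 Sparse Substitutes

In the general model, updating $AQ\Omega=A\Omega-AP\Omega$ would cost new products. We instead replace each column $v$ of $P\Omega$ by a sparse vector $y$ with $Py=v$, so that $Ay$ can be computed from a few columns.

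Suppose $\operatorname{rank}P\le s$. Let $\ell=\lceil\log_2s\rceil$, and let $c\ge1600$ be a large constant multiple of $\log s$. A *seed* is an array of independent uniform variables $u_{rl}\in(0,1)$, for $0\le r\le\ell$ and $l\in[n]$. With $0/0=0$, define
$$\pi_l=\min\{1,c(P_{ll}+v_l^2)\},\qquad W_r=\operatorname{diag}\big(\mathbf 1[u_{rl}\le\pi_l]/\pi_l\big),$$
$$v^0=v,\qquad v^{r+1}=P(I-W_r)v^r,\qquad y=\sum_{r<\ell}W_rv^r+W_\ell(PW_\ell P)^\dagger v^\ell .\tag{1}$$
The substitute is *valid* if $PW_\ell P\succeq P/2$. Otherwise its last term is omitted. Applying (1) to each column of $P\Omega$ gives a matrix $Y$.

### 4.4 Selection in Arbitrary Matrices

Keeping the same seeds throughout allows columns to be reused. A rejection step prevents the pivots from adapting to those seeds. We allow an additive error $N$ in the products, independent of $\Omega$.

**Algorithm 2** (general model)

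> **Input:** $\Omega$, $G=A\Omega+N$, target size $s$. Draw an odd number $h=\Theta(\log s)$ of persistent seeds, and set $S=\emptyset$.
>
> Repeat:
> 1. Form substitutes $Y^1,\dots,Y^h$ for $P\Omega$ from the persistent seeds. Read the columns needed for $G^\mu=G-AY^\mu$, and set $\bar\rho_i=\frac12\sum_\mu\|G^\mu_i\|^2$.
> 2. Draw $i$ in proportion to $\bar\rho_i$ and read $a_i$. If $Qa_i=0$, reject $i$.
> 3. Otherwise, form $h$ substitutes $Y$ from new seeds, reading no columns. Let $m$ be the coordinatewise median of the vectors $-Y^\top Qa_i$, clipped to $[-\|Qa_i\|,\|Qa_i\|]$. Set $\beta=m+G_i-\Omega^\top a_i$.
> 4. Append $i$ to $S$ with probability $\min\{1,\|\Omega^\top Qa_i+\beta\|^2/(2\bar\rho_i)\}$.
>
> Stop when $|S|=s$, when all $\bar\rho_i$ vanish, or when a budget of $\tilde O(s)$ draws and columns is spent.
>
> **Output:** $S$ and, if required, $\hat A=[AW(PWP)^\dagger]_k$. Here $W$ is a new sampling matrix with $\pi_l=\min\{1,c'P_{ll}\}$ and $c'=\Theta(\log s+\epsilon^{-2})$.

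## 5 Convergence Analysis

We analyze both algorithms through a continuous-time process $S_t$, started from the empty list, and write $R_t=R_{S_t}$. Fix numbers $\nu_i\ge0$ with sum $\nu$.

**Definition 1 (Admissible process).** *Given $\Omega$, the process is a Markov chain that, in state $S$, appends $i$ at rate*
$$\rho_i=\tfrac12\,\mathbb E_\beta\|\Omega^\top Qa_i+\beta\|^2 .$$
*The law of $\beta\in\mathbb R^p$ depends only on $(i,S,P\Omega)$. It satisfies $\|\beta\|^2\le2p(R_{ii}+\nu_i)$, and $\beta=0$ when $R_{ii}=0$.*

Algorithm 1 is the sequence of jumps of the process with $\beta=0$ and $\nu=0$.

**Lemma 1 (Squared residual gradients dominate leverage scores).** *For every admissible process and every $t\ge0$,*
$$\mathbb E[\rho_i\mid S_t]\ \ge\ \frac p2\big[R_t(I+tR_t)^{-1}\big]_{ii}.$$

Up to the factor $p/(2t)$, the right side is the ridge leverage score of index $i$ in the current residual, with ridge $1/t$. The proof is in A.1.

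### 5.1 Convergence Analysis for Residual Gradient Sampling

**Theorem 1 (Decay of the residual).**

*(a) If $p=2$ and $\beta=0$, then for every $t>0$,*
$$t\,\mathbb E\operatorname{tr}R_t\ \le\ \mathbb E|S_t|\ \le\ \log\det(I+tH).$$

*(b) Let $n_t(x)$ count the eigenvalues of $R_t$ above $x$. For every admissible process and every $\lambda\ge1/t$,*
$$\mathbb E\,n_t(2\lambda)\le4d_\lambda\Big(\frac2{1+t\lambda}\Big)^{p/2}.$$

For a determinantal point process with kernel $tH$, the first relation in (a) is an equality (Dereziński et al., 2020). Two gradients thus reproduce that relation with no loss in the constant. The proof is in B.

**Theorem 2 (Nyström approximation).** *Let $k\ge1$ and $\epsilon\in(0,1]$. For every PSD matrix $H$, each statement holds for Algorithm 1 with probability at least $0.9$.*

*(a) For $p\in\{1,2\}$ and $s=\tilde O(k^{2/p}\epsilon^{-1-2/p})$, we have $\operatorname{tr}(H-\hat H)\le(1+\epsilon)\tau_k$.*

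*(b) For $p\ge1$ and $s=\tilde O(k^{1+2/p})$, we have $\|H-\hat H\|\le\tau_k/k$.*

**Remark 2 (Newton step).** *Let $F$ be quadratic with aggregate Hessian $H+\lambda I$, and take $k=\lceil2d_\lambda\rceil$, so that $\tau_k\le k\lambda$. Part (b) gives $\hat H+\lambda I\preceq H+\lambda I\preceq2(\hat H+\lambda I)$. The step $-\frac23(\hat H+\lambda I)^{-1}\nabla F$ then contracts the error by $1/3$ in the norm of $\hat H+\lambda I$, however the data are split among clients.*

The next theorem is our main result.

**Theorem 3 (Arbitrary matrices).** *Choose $p$ and $s$ as in the corresponding part of Theorem 2. For every $A$, and every $N$ independent of $\Omega$, each statement holds for Algorithm 2 with probability at least $0.9$.*

*(a) It reads $\tilde O(s)$ rows and $\tilde O(s/\epsilon^2)$ columns, and its rank-$k$ output satisfies*
$$\|A-\hat A\|_F^2\le(1+\epsilon)\|A-[A]_k\|_F^2+\epsilon\|N\|_F^2 .$$
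*In particular, two products, $\tilde O(k/\epsilon^2)$ rows and $\tilde O(k/\epsilon^4)$ columns suffice.*

*(b) It reads $\tilde O(k^{1+2/p})$ rows and columns, and $\|A(I-P_S)\|^2\le(\tau_k+\|N\|_F^2)/k$.*

*Apart from the products and reads, it uses $(D+n)\operatorname{poly}(s)$ operations, with $\hat A$ in factored form.*

The tolerance to noise lets us treat many blocks at once. For $D$ a power of two, a $D\times D$ matrix is HODLR($k$) if every block $I\times J$, with $I,J$ sibling dyadic intervals, has rank at most $k$.

**Corollary 1 (Hierarchical approximation).** *For every $D\times D$ matrix, a HODLR($k$) approximation with squared Frobenius error within a factor $1+\epsilon$ of optimal can be found with probability $0.9$ from $O(\log^2D)$ products and $Dk\operatorname{poly}(\epsilon^{-1}\log D)$ entries.*

The algorithm of T. Chen et al. (2025), which reads no entries, uses $O(k\log^4D/\epsilon^3)$ products.

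**Theorem 4 (Lower bounds).** *Consider a randomized algorithm that computes $p\ge1$ products $x\mapsto Ax$, with arbitrary adaptively chosen vectors, and reads at most $r$ rows and columns. Suppose it succeeds with probability $1/2$ on every matrix, and $k$ exceeds an absolute constant.*

*(a) If $p=1$ and it outputs $\hat A$ with $\|A-\hat A\|_F^2\le2\tau_k$, then $r=\Omega(k^2)$.*

*(b) If the rows $S$ that it reads satisfy $\|A(I-P_S)\|^2\le\tau_k/k$, then $r=\Omega(k^{1+2/p})$.*

*The same bounds hold for column selection in the Nyström model, with errors $\operatorname{tr}R_S$ and $\|R_S\|$.*

Theorems 2, 3 and 4 are proved in C, D and E. Corollary 1 is proved in D.

### 5.2 Theoretical Comparisons

Table 1: Access needed for rank-$k$ approximation at fixed relative Frobenius error.

| Method | Matrices covered | Products | Entries read |
|---|---|---|---|
| Randomized SVD (Halko et al., 2011) | all | $\Theta(k)$ | none |
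| Sparse sketching (Clarkson & Woodruff, 2013) | all | 0 | all nonzeros |
| Adaptive sampling (Deshpande & Vempala, 2006) | all | 0 | all nonzeros, repeatedly |
| Musco & Woodruff (2017) | PSD | 0 | $\tilde O(Dk)$, including the diagonal |
| Algorithm 2, $p=1$ | all | 1 | $\tilde O(k^2)$ rows and columns |
| **Algorithm 2, $p=2$** | **all** | **2** | $\tilde O(k)$ **rows and columns** |

The gain is largest when a product costs much more than a row or column, but much less than reading the matrix. Under plain automatic differentiation, a Hessian column costs about as much as a product. In that setting our results justify the sampling rule but give no asymptotic saving in time.

## 6 Conclusion

Squared residual gradients can stand in for leverage scores even when the same gradients are reused for every pivot. This makes two products sufficient for low-rank approximation of arbitrary matrices from nearly the minimum number of rows and columns. The dependence on $k$ is optimal up to logarithms. We have not optimized the logarithms or the dependence on $\epsilon$, and we have not studied floating-point behavior or run experiments.

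## A Auxiliary Lemmas

Throughout, the process is admissible and $\tilde R_t=R_t(I+tR_t)^{-1}$. There are finitely many states, and the rates are $O(1+\|\Omega\|_F^2)$. We may therefore apply Dynkin's formula given $\Omega$ and then average over $\Omega$.

Given $\Omega$, the history in which exactly $i_1,\dots,i_r$ are appended by time $t$, at times $t_1<\dots<t_r$, has density
$$e^{-\Lambda_t}\prod_{j=1}^r\rho_{i_j}(S^{j-1}),\qquad \Lambda_t=\int_0^t\sum_i\rho_i(S_u)\,du,\qquad S^j=(i_1,\dots,i_j).\tag{2}$$
For a fixed list $S$ of independent rows, write $Q_{S^{j-1}}a_{i_j}=\sigma_jq_j$ with $q_j$ a unit vector, and set $\xi_j=\Omega^\top q_j$. The $q_j$ are orthonormal, so the $\xi_j$ are independent $N(0,I_p)$ vectors. Also $\prod_j\sigma_j^2=\det H_{SS}$. These determinants sum to $r!\,\mathsf e_r(H)$ over lists of length $r$, where $\sum_rx^r\mathsf e_r(H)=\det(I+xH)$.

### A.1 Proof of Lemma 1

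Fix a history with final projectors $P,Q$, and condition also on $P\Omega$. For $0\le j\le r$,
$$\Omega^\top Q_{S^j}a_i=\Omega^\top Qa_i+\Omega^\top(P-P_{S^j})a_i .$$
The last term, and the law of $\beta$ in state $S^j$, are determined by $P\Omega$. Hence $\rho_i(S^j)$ equals $\frac12\|\Omega^\top Qa_i\|^2$ plus an affine function of $Q\Omega$. If $i$ is one of the pivots, then $Qa_i=0$ and this rate does not depend on $Q\Omega$.

Multiplying (2) by the Gaussian prior, the conditional density of $Q\Omega$ is proportional to
$$\exp\big(-\tfrac12\|Q\Omega\|_F^2-\tfrac t2\|AQ\Omega\|_F^2+\text{an affine function of }Q\Omega\big).$$
Each column of $AQ\Omega$ is therefore Gaussian with covariance
$$AQ(I+tQA^\top AQ)^{-1}QA^\top=\tilde R_t .$$
A second moment is at least the variance, whatever the mean and the shift $\beta$. So the conditional mean of $\rho_i$ is at least $\frac p2(\tilde R_t)_{ii}$. Averaging over the times and $P\Omega$ finishes the proof. ∎

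### A.2 Drift of Spectral Potentials

For $s\le\infty$, let $\chi_t=\mathbf 1[|S_t|<s]$. The integrated rate has the same mean as the number of jumps, so Lemma 1 gives
$$\frac p2\,\mathbb E\int_0^t\chi_u\operatorname{tr}\tilde R_u\,du\le\mathbb E\int_0^t\chi_u\sum_i\rho_i\,du=\mathbb E\min\{|S_t|,s\}.\tag{3}$$

**Lemma 2.** *Let $f_t(x)=\psi_t\big(x/(1+tx)\big)$ be continuously differentiable in $t$, where $\psi_t$ is convex and nonnegative with $\psi_t(0)=0$. Then, in integrated form,*
$$\frac d{dt}\mathbb E\big[\chi_t\operatorname{tr}f_t(R_t)\big]\le\mathbb E\Big[\chi_t\operatorname{tr}\Big((\partial_tf_t)(R_t)-\frac p2\tilde R_tf_t(R_t)\Big)\Big].$$

*Proof.* For PSD $X$ with $X_{ii}>0$, let $X^{(i)}=X-Xe_ie_i^\top X/X_{ii}$. Appending $i$ replaces $R$ by $R^{(i)}$.

This operation commutes with $R\mapsto\tilde R$. Indeed, for invertible $X$, the matrix $X^{(i)}$ is obtained by deleting row and column $i$ of $X^{-1}$, inverting, and padding with zeros, while $\tilde R^{-1}=R^{-1}+tI$. The singular case follows by continuity.

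Let $u=X^{1/2}e_i/\sqrt{X_{ii}}$ and $\Pi=I-uu^\top$. Then $X^{(i)}=X^{1/2}\Pi X^{1/2}$ has the same spectrum as $\Pi X\Pi$. Take an orthonormal eigenbasis $(v_j)$ of $\Pi X\Pi$ on $u^\perp$. Jensen's inequality gives
$$\operatorname{tr}\psi_t(X^{(i)})=\sum_j\psi_t(v_j^\top Xv_j)\le\sum_jv_j^\top\psi_t(X)v_j=\operatorname{tr}\psi_t(X)-\frac{[X\psi_t(X)]_{ii}}{X_{ii}} .$$

With $X=\tilde R$, appending $i$ lowers $\operatorname{tr}f_t(R)$ by at least $[\tilde Rf_t(R)]_{ii}/\tilde R_{ii}\ge0$. A drop of $\chi_t$ only lowers the potential further. This bound depends only on $S_t$, so in Dynkin's formula we may replace $\rho_i$ by the lower bound of Lemma 1. Summing over $i$ gives the claim, since indices with $R_{ii}=0$ contribute zero. ∎

### A.3 Waiting Times

**Lemma 3.** *Let $0<q\le1$, $q<p/2$ and $s<\infty$. There is a random variable $V\ge0$ with $\mathbb EV\le s/(p/2-q)$ such that*
$$\sup_t\chi_t\,t\|R_t\|\le(1+V)^{1/q},\qquad\int_0^\infty\chi_t\operatorname{tr}R_t\,dt\le(1+V)^{1/q}.$$

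*Proof.* Apply Lemma 2 to $f_t(x)=(1+tx)^q-1$, for which $\psi_t(y)=(1-ty)^{-q}-1$. The drift is
$$\Big(q-\frac p2\Big)x(1+tx)^{q-1}+\frac p2\,\frac x{1+tx}.\tag{4}$$
Let $V=\int_0^\infty\chi_t\operatorname{tr}[R_t(I+tR_t)^{q-1}]\,dt$. Since $f_0=0$ and $f_t\ge0$, (3) gives $(p/2-q)\mathbb EV\le s$.

Suppose $\chi_t=1$ and put $x=\|R_t\|$. Earlier residuals have norm at least $x$, so
$$V\ge\int_0^tx(1+ux)^{q-1}du\ge(1+tx)^q-1.$$
This proves the first bound. Next,
$$\operatorname{tr}R_t\le(1+t\|R_t\|)^{1-q}\operatorname{tr}[R_t(I+tR_t)^{q-1}].$$
Integrating gives $\int\chi_t\operatorname{tr}R_t\,dt\le V(1+V)^{(1-q)/q}$, which proves the second. ∎

### A.4 Number of Pivots

**Lemma 4.** *Let $T>0$, $\delta\in(0,1/2)$ and $d\ge\max\{1,d_{1/T}+T\nu\}$. There is an absolute constant $C$ such that, if $s\ge Cd(p+\log(d/\delta))$, then with probability at least $1-2\delta$,*
$$|S_T|<s\qquad\text{and}\qquad\|P_{S_T}\Omega\|_F^2\le4ps .$$

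*Proof.* Set $\theta=(5s/\delta)^4$. By Lemma 3 with $q=1/4$, with probability at least $1-\delta$ we have $t\|R_t\|\le\theta$ whenever $|S_t|<s$.

At most $2d$ eigenvalues of $H$ are at least $1/T$. Let $\kappa\le2d<s$ be the number that are at least $\theta/T$. Before the $j$-th jump, $\|R_t\|\ge\lambda_j$. Hence the event
$$\mathcal G=\{t_j\le\theta/\lambda_j\text{ for all }j\le\kappa\}$$
has probability at least $1-\delta$. It is determined by the history up to time $T$.

Let $Z=\exp\big(|S_T|+\|P_{S_T}\Omega\|_F^2/(4p)\big)$ and $z=16p$. For a fixed list, $\|P\Omega\|_F^2=\sum_j\|\xi_j\|^2$, and
$$\rho_{i_j}\le(\sigma_j^2+\nu_{i_j})(\|\xi_j\|^2+2p),\qquad\mathbb E\big[(\|\xi_j\|^2+2p)e^{1+\|\xi_j\|^2/(4p)}\big]\le e\sqrt2\cdot4p\le z .$$
The matrix $H'=H+\operatorname{diag}(\nu_i)$ is the Gram matrix of the vectors $(a_i,\sqrt{\nu_i}e_i)$. Gram–Schmidt therefore gives $\prod_j(\sigma_j^2+\nu_{i_j})\le\det H'_{SS}$.

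On $\mathcal G$, the times of a history with $r\ge\kappa$ jumps range over a set of volume at most $\frac{T^{r-\kappa}}{(r-\kappa)!}\prod_{j\le\kappa}\theta/\lambda_j$. Drop $e^{-\Lambda_T}$ in (2), sum over lists, and use $r!/(r-\kappa)!\le\kappa!\,2^r$. This yields
$$\mathbb E[Z\mathbf 1_{\mathcal G}]\le\kappa!\prod_{j\le\kappa}\frac\theta{T\lambda_j}\cdot\det(I+2zTH')\le\kappa!\,e^{2zT\nu}\prod_{j\le\kappa}\frac\theta{T\lambda_j}\prod_j(1+2zT\lambda_j).$$
Each eigenvalue that is at least $1/T$ contributes a total factor of at most $3z\theta$. The others satisfy $T\sum\lambda_j\le2d_{1/T}$. Thus
$$\mathbb E[Z\mathbf 1_{\mathcal G}]\le(6zd\theta)^{2d}e^{4zd}\le\delta e^s$$
for large $C$. Markov's inequality gives $Z<e^s$ with probability at least $1-2\delta$. ∎

### A.5 Accuracy of Sparse Substitutes

We use the matrix Chernoff bound (Tropp, 2012). If independent PSD matrices of norm at most $1/c$ have expected sum $I_s$, their sum dominates $I_s/2$ except with probability $se^{-c/8}$.

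Let $\operatorname{rank}P\le s$, and let $W$ be a sampling matrix with $\pi_l\ge\min\{1,cP_{ll}\}$. For every $a$ with $Pa=0$,
$$\Pr[PWP\not\succeq P/2]\le se^{-c/8},\qquad\mathbb E\|PWa\|^2=\sum_{l:\pi_l>0}a_l^2P_{ll}\frac{1-\pi_l}{\pi_l}\le\frac{\|a\|^2}c.\tag{5}$$
For the first bound, the deterministic terms with $\pi_l=1$ are split into small pieces.

**Lemma 5.** *A valid substitute satisfies $Py=v$. If $Pa=0$, then $\mathbb E(a^\top y)^2\le\|a\|^2/100$.*

*Proof.* The first claim follows by telescoping $PW_rv^r=v^r-v^{r+1}$.

Let $\gamma_r$ be the maximum of $\mathbb E(v^r_l)^2/\pi_l$ over indices with $0<\pi_l<1$, so that $\gamma_0\le1/c$. Coordinates with $\pi_l=0$ vanish on the range of $P$. Hence $(W_r-I)v^r$ has mean zero and covariance at most $\gamma_rI$. It follows that $\mathbb E(v_l^{r+1})^2\le\gamma_rP_{ll}$. Therefore $\gamma_r\le c^{-r-1}$ and $\mathbb E\|v^\ell\|^2\le sc^{-\ell}\le1$.

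Since $a^\top v^r=0$, we have $\mathbb E(a^\top W_rv^r)^2\le\gamma_r\|a\|^2$. The last term of (1) contributes at most $2\|PW_\ell a\|\|v^\ell\|$ in absolute value, and these two factors are independent. By (5) and the triangle inequality in $L^2$,
$$\|a^\top y\|_{L^2}\le\Big(\sum_{r\ge0}c^{-(r+1)/2}+2c^{-1/2}\Big)\|a\|\le\frac{4\|a\|}{\sqrt c}\le\frac{\|a\|}{10}.\qquad∎$$

## B Proof of Theorem 1

**(a)** Apply Lemma 2 with $s=\infty$ and $f_t(x)=tx$. For $q=1$ and $p=2$, the first term of (4) vanishes, so (3) gives $t\,\mathbb E\operatorname{tr}R_t\le\mathbb E|S_t|$.

For a fixed list, $\rho_{i_j}=\sigma_j^2\|\xi_j\|^2/2$, so the product of these rates has mean $\det H_{SS}$. The ordered times have volume $t^r/r!$. By (2),
$$\mathbb Ee^{\Lambda_t}=\sum_rt^r\mathsf e_r(H)=\det(I+tH).$$
Jensen's inequality gives $\mathbb E|S_t|=\mathbb E\Lambda_t\le\log\det(I+tH)$.

**(b)** Take $s=\infty$ and
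$$f_t(x)=(1+t\lambda)^{1+p/2}\,\frac{(x-\lambda)_+}{1+tx}.$$
With $y=x/(1+tx)$, the last fraction equals $((1+t\lambda)y-\lambda)_+$, which is convex in $y$. The drift in Lemma 2 is
$$\Big(1+\frac p2\Big)\Big(\frac\lambda{1+t\lambda}-\frac x{1+tx}\Big)f_t(x)\le0 .$$
So $\mathbb E\operatorname{tr}f_t(R_t)$ is nonincreasing. At $t=1/\lambda$ it is at most $2^{1+p/2}\lambda d_\lambda$, because $R_t\preceq H$. For $x\ge2\lambda$ we have $f_t(x)\ge\frac\lambda2(1+t\lambda)^{p/2}$. Dividing proves the claim. ∎

## C Proof of Theorem 2

We argue for any admissible process, since Appendix D needs the same estimates. Fix $\delta\in(0,1/2)$ and a positive $\tau\ge\tau_k+\nu$.

**(a)** Let
$$T=\frac8{\epsilon\tau}\Big(\frac{20k(3+\ln k)}{\epsilon\delta}\Big)^{2/p},\qquad\bar\lambda=\frac{\epsilon\tau}4,\qquad\gamma=\frac\delta{3+\ln k}.$$
For $\lambda\ge\bar\lambda/k$ we have $T\lambda\ge1$ and $d_\lambda\le5k/\epsilon$. Theorem 1(b) then gives $\mathbb En_T(2\lambda)\le\gamma(\bar\lambda/\lambda)^{p/2}$. Hence
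$$\Pr[n_T(2\bar\lambda)>0]\le\gamma,\qquad\mathbb E\int_{\bar\lambda/k}^{\bar\lambda}n_T(2\lambda)\,d\lambda\le\gamma(2+\ln k)\bar\lambda .$$
With probability at least $1-\delta$, therefore, $n_T(2\bar\lambda)=0$ and the integral is at most $\bar\lambda$. In that case
$$\|R_T\|_{(k)}\le2\bar\lambda+2\int_{\bar\lambda/k}^\infty n_T(2\lambda)\,d\lambda\le\epsilon\tau,\qquad\operatorname{tr}R_T\le\tau_k+\epsilon\tau .\tag{6}$$

**(b)** Let $T=\frac{4k}\tau(12k/\delta)^{2/p}$ and $\lambda=\tau/(2k)$. Then $d_\lambda\le3k$, and Theorem 1(b) gives
$$\Pr[\|R_T\|>\tau/k]\le\delta.\tag{7}$$

In both cases $d_{1/T}+T\nu\le k+T\tau$, and $T\tau$ does not depend on $\tau$. Take $\delta=10^{-3}$. Lemma 4 gives $|S_T|<s$, for $s$ of the stated size, with probability at least $1-2\delta$. On that event Algorithm 1 selects a list containing $S_T$, so its residual is at most $R_T$.

Finally, the algorithm does not depend on $\tau$, so we may let $\tau$ decrease to $\tau_k+\nu$, even when this is zero. ∎

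## D Proof of Theorem 3

Condition on $N$ and put $\nu_i=\|N_i\|^2$. Take $\tau,T,s,\delta$ as in C. The *ideal process* uses the shift $\beta=m+N_i$ of step 3, with $\beta=0$ when $Qa_i=0$. It is admissible, and together with $\Omega$ it is independent of the persistent seeds. We show that Algorithm 2 reproduces it up to time $T$. Constants are chosen so that the failure probabilities below sum to at most $0.1$.

**Step 1: the integrated residual.** We claim that, with probability at least $0.99$,
$$\int_0^T\operatorname{tr}R_t\,dt<B\qquad\text{for a fixed }B=\tilde O(s).\tag{8}$$
For $p\ge2$, apply Lemma 3 with $q=1-1/\ln s$. Markov's inequality gives $V=O(s\log s)$, and hence $(1+V)^{1/q}=O(s\log s)$. Lemma 4 gives $\chi_t=1$ on $[0,T]$.

For $p=1$ we have $T\tau\ge k^2$. Let $t_0=k/\tau$. Lemma 4 gives $|S_{t_0}|<s_0$ for some $s_0=\tilde O(k)$. Lemma 3, with $s_0$ and $q=\frac12-1/\ln s_0$, bounds the integral over $[0,t_0]$ by $\tilde O(k^2)$.

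At each time $t=2^jt_0\le T$, apply (6) with $\epsilon=1$, failure probability $\delta'=\delta/(1+\log_2(T\tau))$, and $\tau$ replaced by
$$\max\big\{\tau,\ 8\big(20k(3+\ln k)/\delta'\big)^2/t\big\}.$$
The resulting horizon is at most $t$, so $t\operatorname{tr}R_t\le2t\tau+\tilde O(k^2)$. Since the residual decreases, summing over $j$ proves (8).

**Step 2: the proposals dominate.** By (5) and independence, all persistent substitutes are valid in the first $s$ ideal states, except with probability $s^2hpe^{-c/8}$. In a state where they are valid, Lemma 5 gives
$$G_i^\mu=x_i+N_i+Z_i^\mu,\qquad x_i=\Omega^\top Qa_i,\qquad Z_i^\mu=-(Y^\mu)^\top Qa_i .$$
For the analysis we define $\bar\rho_i$ by this formula in every state.

Fix $\Omega$, a state, an index with $R_{ii}>0$, and one of the $p$ coordinates. The $h$ persistent values of $Z_i$ and the $h$ new ones are independent and identically distributed. The new median can exceed all persistent values only if the largest $(h+1)/2$ values are all new. By exchangeability this has probability at most $2^{-h/2}$, and the same holds from below. By Lemma 5 and Markov's inequality, clipping changes the median with probability at most $2^h100^{-h/2}\le2^{-h/2}$.

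So, except with probability $\eta=3p\,2^{-h/2}$, every coordinate of $m$ lies between two persistent values. In that case $\frac12\|x_i+\beta\|^2\le\bar\rho_i$.

Let $b_i=p(R_{ii}+\nu_i)$. Since $\|\beta\|^2\le2b_i$, we have
$$\|x_i\|^2\le4\rho_i+4b_i,\qquad\tfrac12\|x_i+\beta\|^2\le6(\rho_i+b_i).$$
Set $\rho_i'=\mathbb E_\beta\min\{\bar\rho_i,\frac12\|x_i+\beta\|^2\}$, which is at most $\rho_i$. Averaging over the persistent seeds gives
$$\mathbb E(\rho_i-\rho_i')\le6\eta(\rho_i+b_i),\qquad\mathbb E\bar\rho_i\le8h(\rho_i+b_i).\tag{9}$$
Both bounds also hold when $R_{ii}=0$.

**Step 3: coupling.** Run Algorithm 2 in continuous time, drawing $i$ at rate $\bar\rho_i$. It then appends $i$ at rate $\rho_i'$. We realize it by copying each ideal jump with probability $\rho_i'/\rho_i$ and adding rejected draws at rate $\bar\rho_i-\rho'_i$, until the first jump that is not copied.

Let $\zeta$ be the earliest of $T$, the time of the $s$-th ideal jump, and the time when $\int\operatorname{tr}R_t\,dt$ reaches $B$. By (3),
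$$\mathbb E\int_0^\zeta\sum_i(\rho_i+b_i)\,dt\le B':=s+p(B+T\nu)=\tilde O(s).$$
The ideal trajectory is independent of the persistent seeds, so (9) applies along it. Before $\zeta$, the expected number of uncopied jumps is at most $6\eta B'$, which is small for $h=\Theta(\log s)$. The expected number of draws is at most $8hB'=\tilde O(s)$. By Lemma 4 and (8), $\zeta=T$ except with small probability.

**Step 4: columns.** The Rademacher–Menshov inequality states that pairwise orthogonal vectors $f_1,\dots,f_s\in\mathbb R^n$ satisfy
$$\sum_l\max_j\Big(\sum_{a\le j}f_a(l)\Big)^2\le(2+\log_2s)^2\sum_a\|f_a\|^2 .$$
For each column $\omega$ of $\Omega$, the increments of $P_{S^j}\omega$ are orthogonal. The entries $P_{ll}$ increase with $j$. On the event of Lemma 4, the sampling probabilities up to time $T$ therefore satisfy
$$\sum_l\max_j\pi_l(S^j)\le c\big(s+4ps(2+\log_2s)^2\big).$$
A seed uses column $l$ in round $r$ only if $u_{rl}\le\max_j\pi_l(S^j)$. Given $\Omega$ and the ideal trajectory, the expected number of columns read is thus at most $hp(\ell+1)$ times this bound, which is $\tilde O(s)$.

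By Markov's inequality, Algorithm 2 reaches $S_T$ within its budget. Its final residual $R$ is then at most $R_T$, and (7) proves part (b).

**Step 5: the output.** Let $\tilde A=AW(PWP)^\dagger$, which uses at most $c's$ columns in expectation. When $PWP\succeq P/2$,
$$\tilde A-AP=AQWP(PWP)^\dagger .$$
Applying (5) to the rows of $AQ$ gives $\|\tilde A-AP\|_F\le\epsilon\|AQ\|_F$, except with small probability.

Put $\alpha=\|AQ\|_F$ and $\alpha'=\|AP-[AP]_k\|_F$. The triangle inequality gives $\|AP-\hat A\|_F\le\alpha'+2\epsilon\alpha$. Since the rows of $\hat A$ lie in the range of $P$,
$$\|A-\hat A\|_F^2\le\alpha^2+(\alpha'+2\epsilon\alpha)^2\le(1+6\epsilon)(\alpha^2+\alpha'^2).$$
Moreover,
$$\alpha^2+\alpha'^2=\operatorname{tr}H-\|H-R\|_{(k)}\le\tau_k+\|R\|_{(k)} .$$
Now use (6), let $\tau$ decrease to $\tau_k+\|N\|_F^2$, and replace $\epsilon$ by $\epsilon/13$. This proves part (a). Every matrix that the algorithm handles has factors of width $\operatorname{poly}(s)$, which gives the operation count. ∎

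**Proof of Corollary 1.** We use the peeling scheme of Lin et al. (2011), working from coarse blocks to fine ones. The diagonal is read directly. Let $\hat A$ be the approximation built on the coarser levels, $\mathcal E$ its squared error on those blocks, and $\mathcal E_I$ the part of that error in rows $I$.

At the current level, draw two Gaussian vectors supported on the intervals of one parity, and compute $(A-\hat A)\Omega$. For an interval $I$ of the other parity with sibling $J$, the rows $I$ of this product equal $A_{IJ}\Omega_J+N_I$. Here $N_I$ is independent of $\Omega_J$, and $\mathbb E\|N_I\|_F^2\le2\mathcal E_I$.

By Markov's inequality and Steps 1–4 with accuracy $\epsilon'$, we obtain, with probability at least $0.8$, rows of $A_{IJ}$ for which
$$\|R\|_{(k)}\le\epsilon'\big(\tau_k(A_{IJ})+20\mathcal E_I\big).$$
Repeat this $O(\log D)$ times for each parity, and take the union of the selected rows in each block. Then compute $O(\log D)$ independent copies of $\tilde A$, and keep the one whose median distance to all copies is smallest. If most copies are accurate, this loses a factor of at most three in $\|\tilde A-AP\|_F$.

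By a union bound, with probability $0.9$ every block has squared error at most $(1+O(\epsilon'))\tau_k(A_{IJ})+O(\epsilon')\mathcal E_I$. Each level therefore replaces $\mathcal E$ by at most
$$(1+O(\epsilon'))\Big(\mathcal E+\sum_{I,J}\tau_k(A_{IJ})\Big).$$
The optimal error is the sum of $\tau_k(A_{IJ})$ over all levels. Taking $\epsilon'$ to be a small multiple of $\epsilon/\log D$ gives the claimed accuracy. Each level uses $O(\log D)$ products, and each block reads $k\operatorname{poly}(\epsilon^{-1}\log D)$ rows and columns of length $|I|$. ∎

## E Proof of Theorem 4

By Yao's principle it suffices to treat deterministic algorithms on a random input. Let $M=(k/20)^{2/p}$ and $D\ge k$. Give each of the $D$ rows its own block of $b$ columns. Independently, call a row *heavy* with probability $k/(2D)$. On its block, a heavy row is drawn from $N(0,MI_b/b)$ and any other row from $N(0,I_b/b)$. All other entries are zero.

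For large $k$ and $b$, with probability at least $0.99$ there are at most $k$ heavy rows and every squared row norm is within a factor two of its mean. Then $\tau_k\le2D$.

Each read concerns one row, and we reveal that entire row. Given the transcript, the unrevealed rows are independent. For each of them, the products supply at most $p$ linear measurements, which we may orthonormalize. The density of $N(0,M/b)$ is everywhere at least $M^{-1/2}$ times that of $N(0,1/b)$. So each unrevealed row is heavy with posterior probability at least
$$\frac k{2D}\,M^{-p/2}=\frac{10}D .$$
If $r\le D/2$, some heavy row remains unrevealed with probability at least $1-e^{-5}$.

**(a)** Take $p=1$ and $D=\lfloor M/10\rfloor=\Theta(k^2)$. An unrevealed heavy row is a centered Gaussian in at least $b-1$ unmeasured directions. Its squared distance from the corresponding row of any output is at least $M/2$, with probability tending to one as $b\to\infty$. Since $M/2>4D\ge2\tau_k$, the algorithm fails with probability above $1/2$ unless $r>D/2$.

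**(b)** If $M\ge5$, take $D=\lfloor kM/5\rfloor=\Theta(k^{1+2/p})$. An unrevealed heavy row is orthogonal to all rows read, so
$$\|A(I-P_S)\|^2\ge M/2>2D/k\ge\tau_k/k .$$
Again $r>D/2$ is necessary. If $M<5$, then $k^{1+2/p}=O(k)$, and a matrix of rank $k$ already requires $k$ rows.

For the Nyström model, take $H$ diagonal, with entry $M$ at heavy indices and $1$ elsewhere. The probes give $p$ Gaussian samples per index, so the posterior bound is unchanged. An unread heavy index leaves the eigenvalue $M$ in $R_S$, and both conclusions follow. ∎
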